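# Tight Bounds for Exploration with History-Dependent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to learn in an unknown tabular Markov decision process (MDP) when the reward is an arbitrary function of the trajectory. With $S$ states, $A$ actions, horizon $H$ and returns in $[0,H]$, the answer is $\widetilde\Theta(SAH^3\min\{S,H\}/\epsilon^2)$. More generally, if the reward remembers $m$ nats of the past and the learner competes with policies within KL divergence $B$ of a reference policy, the factor $\min\{S,H\}$ becomes $\min\{S,H,m,B\}$. The upper bound is *reward-agnostic* and has no lower-order term. The lower bound holds even when the reward is known in advance. Consequently, when $H\ge S$, one known reward can be as hard as *reward-free* exploration for all rewards. Up to a logarithm, this already holds for the task "end the episode in a state visited earlier."

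## 1. Introduction

Can an agent explore efficiently without knowing its task? The sharp answers to this question concern *Markov rewards*, which add up a function of the current state and action. Many objectives do not have this form. Temporal specifications, coverage objectives and scores assigned to completed episodes all depend on the history. This paper gives the minimax cost of exploration for such objectives.

**Reward-free exploration (RFE).** In RFE (Jin et al., 2020), one dataset must support near-optimal planning for every reward. For Markov rewards the cost is $\widetilde\Theta(S^2AH^3/\epsilon^2)$. The upper bound is due to Ménard et al. (2021) and the lower bound to Ridel and Cohen (2026).

**Reward-agnostic exploration (RAE).** In RAE (Zhang et al., 2020), a few rewards are fixed beforehand and hidden during exploration. Li et al. (2024) attained the leading term $SAH^3/\epsilon^2$, which is necessary even for one known reward (Domingues et al., 2021). Ridel and Cohen (2026) reduced the lower-order term to $S^2AH^4/\epsilon$. Chen and Zhang (2026) removed it when the rewards are known during exploration. For Markov rewards, then, one task is cheaper than all tasks by a factor of $S$.

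**History-dependent rewards.** The general guarantees we know for trajectory-level rewards are at least quadratic in $S$ (e.g., Chatterji et al., 2021). Reward machines (Toro Icarte et al., 2018) summarize the history by an automaton state. Bourel et al. (2023) and Lin and Zhang (2025) exploit this structure, and the latter obtain a leading regret term in which the automaton size enters only through logarithms. Such logarithms can be as large as $H$. We know of no earlier result showing that they must be paid.

**Additional related work.** Delayed observations also enlarge the state by a string of past actions, and Chen et al. (2023) and Lee and Jamieson (2026) avoid paying for the size of the enlarged space. To our recollection, the latter derive their lower bound from the hardness of estimating an $\ell_1$ norm. Proposition 3.2(b) uses the same source of hardness. Other borrowed techniques are credited where they are used.

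**Table 1.** Sample complexity, with $K_0=SAH^3/\epsilon^2$. Constants and logarithms of $S,A,H,1/\epsilon,1/\delta$ are omitted.

| Rewards | Paper | Upper bound | Lower bound |
|---|---|---|---|
| One Markov, known | Zhang et al. (2024); Domingues et al. (2021) | $K_0$ | $K_0$ |
| One Markov, hidden | Ridel and Cohen (2026) | $K_0+S^2AH^4/\epsilon$ | |
| $M$ Markov, known | Chen and Zhang (2026) | $K_0\ln M$ | $K_0\min\{S,\ln M\}$ |
| All Markov | Ménard et al. (2021); Ridel and Cohen (2026) | $K_0S$ | $K_0S$ |
| One arbitrary, known or hidden | **This paper** | $K_0\min\{S,H\}$ | $K_0\min\{S,H\}$ |
| Same, with memory $m$ and KL budget $B$ | **This paper** | $K_0\min\{S,H,m,B\}$ | $K_0\min\{S,H,m,B\}$ |
| All history-dependent | **This paper** | $K_0S$ | $K_0S$ (inherited) |

**Our contributions.** First, we prove a **tight lower bound** showing that a single known history-dependent reward can be polynomially harder than any Markov reward. Second, we give a matching **algorithm** whose exploration ignores the task, so hiding the reward is still free in the minimax sense. Third, we show that a **KL budget** caps the extra cost, however complicated the reward is. As a special case, the algorithm removes the lower-order term of Ridel and Cohen (2026).

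**Our focus.** We study sample complexity in time-inhomogeneous tabular MDPs. Exploration takes polynomial time, as does unregularized planning for a given reward machine. Planning for an arbitrary reward may take time exponential in $H$.

## 2. Preliminaries

An MDP has state set $\mathcal S$, action set $\mathcal A$ and an unknown next-state distribution $P_x$ for each triple $x=(h,s,a)$, $h\in[H]$. There are $X=SAH$ triples. The initial state $s_1$ is fixed; a random one can be modeled by prepending a step. We write $Pf=\sum_sP(s)f(s)$.

A *prefix* is $\tau_h=(x_1,\dots,x_h)$, where $x_j=(j,s_j,a_j)$. A policy draws $a_h$ from $\pi(\cdot\mid\tau_{h-1},s_h)$, and $\mu^\pi(x)$ is its probability of visiting $x$. A *reward* is any function $R$ from trajectories $\tau_H$ to $[0,H]$. The value of $\pi$ is $V^\pi=\mathbb E^\pi R(\tau_H)$.

**Memory.** Call prefixes $\tau_h,\tau_h'$ equivalent if $R(\tau_h\omega)-R(\tau_h'\omega)$ is the same for every continuation $\omega$. The *memory* of $R$ is the natural logarithm of the largest number of equivalence classes at any step.

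Markov rewards have memory $0$, and every reward has memory at most $H\ln(SA)$. A *reward machine* updates a state $q_h$ deterministically from $(q_{h-1},x_h)$ and pays $\sum_h r(q_{h-1},x_h)$. Its memory is at most the logarithm of its number of states.

**Divergence from a reference.** For a reference policy $\pi_0$, let
$$\mathrm{KL}(\pi)=\mathbb E^\pi\sum_{h=1}^H\ln\frac{\pi(a_h\mid\tau_{h-1},s_h)}{\pi_0(a_h\mid\tau_{h-1},s_h)}.$$
This is the KL divergence between the two trajectory laws. If $\pi_0$ is uniform, it is at most $H\ln A$.

## 3. Problem Formulation and Main Results

A *task* is a pair $(R,\pi_0)$. A collection of $M$ tasks is fixed before exploration. The learner collects episodes without seeing the tasks. It is then shown a task and must output $\hat\pi$ without further interaction. We call $\hat\pi$ *$(\epsilon,B)$-optimal* if
$$V^{\hat\pi}\ge\sup_{\pi:\ \mathrm{KL}(\pi)\le B}V^\pi-\epsilon .$$
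The budget $B$ restricts only the comparator. Taking $B=\infty$ gives ordinary $\epsilon$-optimality, and $M=\infty$ covers RFE.

**Note.** We write $\ell_0=\ln\frac{2SAH^2}{\delta\epsilon}$. The notation $\widetilde\Theta$ hides only powers of $\ell_0$.

### 3.1 Main results

**Proposition 3.1.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Consider $M$ tasks whose rewards have memory at most $m$, and set*
$$D=\min\bigl\{S,\ 1+\ln M+\min\{m,\,B,\,H\ln A\}\bigr\}.$$
*Algorithm 1 uses $O(SAH^3D\,\ell_0^4/\epsilon^2)$ episodes. With probability at least $1-\delta$, it returns an $(\epsilon,B)$-optimal policy for every task.*

**Proposition 3.2.** *Let $A\ge2$ and $H\ge8\log_2S$. Consider algorithms that know the task in advance and succeed with probability at least $1/2$ on every MDP. The following bounds hold for their worst-case expected number of episodes.*

*(a) Let $d$ be an integer with $64\le d\le\min\{S,H\}/8$, and let $\epsilon\le H/25$ and $B\ge d+\ln(SAH)$. There is a task, whose reward is a $2^d$-state machine with per-step payments in $\{0,1\}$, for which $(\epsilon,B)$-optimality requires*
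$$\Omega\bigl(SAH^3d/\epsilon^2\bigr)\ \text{episodes}.$$

*(b) Let $R=H\cdot\mathbb I\{s_H\in\{s_1,\dots,s_{H-1}\}\}$. There is a universal constant $C$ such that, if $\min\{S,H\}\ge C$ and $\epsilon\le H/(C\ln\min\{S,H\})$, then $\epsilon$-optimality requires*
$$\Omega\left(\frac{SAH^3\min\{S,H\}}{\epsilon^2\ln\min\{S,H\}}\right)\ \text{episodes}.$$

Taking $d=\lfloor\min\{S/8,H/8,m,B/2\}\rfloor$ gives the characterization.

**Corollary 3.3.** *Suppose that $A\ge2$, $S,H\ge512$, $H\ge8\log_2S$, $\epsilon\le H/25$ and $\delta\le1/2$. Let $m\ge64$ and $B\ge\max\{128,2\ln(SAH)\}$, where either may be infinite. The minimax sample complexity of $(\epsilon,B)$-optimality for one task of memory at most $m$ is*
$$\widetilde\Theta\left(\frac{SAH^3}{\epsilon^2}\min\{S,H,m,B\}\right),$$
*whether the task is known or hidden during exploration.*

### 3.2 Algorithm overview

We keep the three-step design of Li et al. (2024) and Ridel and Cohen (2026), but implement the steps differently. Given a number of rounds $T$, define
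$$\ell=\ln\frac{20XT}{\delta},\qquad \rho=\frac{3\cdot10^6\,X\ell^3}{T}.$$

> **Algorithm 1: Meta-algorithm**
>
> 1. **Create** policies $\pi_1,\dots,\pi_T$, a set $\psi$ of significant triples, and sample sizes $N(x)$ (Algorithm 2).
> 2. **Estimate** the dynamics by replaying each $\pi_t$ once (Section 5).
> 3. **Observe** the task and **plan** in the estimated MDP (Section 5).

The algorithm uses $3T$ episodes. Steps 1 and 2 depend only on $S,A,H,T,\delta$.

### 3.3 Main idea: a prefix selects a reward

Every prefix $\tau_h$ leaves a residual reward $R(\tau_h\,\cdot)$ for the rest of the episode. A single history-dependent reward therefore contains a whole class of rewards, and the policy selects among them through its early actions. The policy is computed from the data, so it can select the residual on which the estimated model errs most.

This selection has three limits. The error at one triple has $S$ coordinates. There are at most $e^m$ residuals, up to additive constants. A policy within KL divergence $B$ of a fixed reference has only $B$ nats with which to choose. The upper bound pays for the smallest of these quantities, and the lower bound shows that this cost is unavoidable.

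## 4. Exploration policy creation

Like Ménard et al. (2021) and Ridel and Cohen (2026), we explore with rewards inversely proportional to visit counts. These rewards depend on the data, so the empirical model may overfit their value functions. Guarding against all value functions would multiply the bonus by $S$.

Instead, each triple has its own bonus multiplier $c(x)$, which doubles when held-out samples detect overfitting at that triple.

> **Algorithm 2: Create exploration policies**
>
> Initialize $c(x)=400\ell^2$ for all $x$. For $t=1,\dots,T$:
>
> 1. Let $n_t(x)$ count visits to $x$ in earlier *training* episodes. If $n_t(x)<10\ell$, set $N_t(x)=0$. Otherwise, let $N_t(x)$ be the largest power of two not exceeding $n_t(x)/8$.
> 2. Let $P^{\rm tr}_{t,x}$ and $P^{\rm ho}_{t,x}$ be the empirical distributions of the first $N_t(x)$ training and *holdout* successors of $x$. Abort if there are too few holdout successors.
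> 3. Set $W_{t,H+1}=0$. For $h=H,\dots,1$, process each $x=(h,s,a)$.
>    - If $N_t(x)=0$, set $Q_t(x)=1$.
>    - Otherwise, put $w=P^{\rm tr}_{t,x}W_{t,h+1}$ and $Z=W_{t,h+1}-w$. Double $c(x)$ as long as the test
>    $$|P^{\rm ho}_{t,x}Z|\le\tfrac1{16}P^{\rm ho}_{t,x}Z^2+c(x)/N_t(x)\tag{1}$$
>    fails. Then set $Q_t(x)=\min\{1,\ w+6c(x)/N_t(x)\}$.
>
>    After processing step $h$, set $W_{t,h}(s)=\max_aQ_t(h,s,a)$.
> 4. Let $\pi_t$ be greedy for $Q_t$, with fixed tie-breaking. Play it for one training episode and one holdout episode.
>
> Choose $t^\star$ minimizing $W_{t,1}(s_1)$. Return $\pi_1,\dots,\pi_T$, $\psi=\{x:Q_{t^\star}(x)<1\}$ and $N=N_{t^\star}$.

Let $\sigma$ be the first step $h$ with $x_h\notin\psi$, and let $\sigma=H+1$ if there is none.

**Theorem 4.1.** *With probability at least $1-3\delta/5$, Algorithm 2 does not abort, replaying its policies visits each $x\in\psi$ at least $N(x)\ge1$ times, and every policy $\pi$ satisfies*
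$$\mathbb P^\pi(\sigma\le H)+\mathbb E^\pi\sum_{h<\sigma}\frac1{N(x_h)}\le\rho.\tag{2}$$

**Analysis and proof sketch.** The holdout samples of $x$ influence the run only through the times at which $c(x)$ doubles. These times take $O(\ell^2)$ bits to describe, so the holdout remains valid. This is the description-length argument of Dwork et al. (2015) and Blum and Hardt (2015), applied to each triple separately.

Each doubling also witnesses a deviation in the training samples. A union bound over schedules of counts and multipliers, extending the profile argument of Zhang et al. (2024), gives $\sum_xc(x)=O(X\ell^2)$. Individual multipliers can be large, but the cost of exploration depends only on their sum. Appendix A contains the proof.

## 5. Dynamics and Policy Estimation

For $x\in\psi$, let $\hat P_x$ be the empirical distribution of its first $N(x)$ replay successors, aborting if there are too few. For $x\notin\psi$, let $\hat P_x$ be a fixed distribution.

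Given a task and a temperature $\beta\ge0$, put $\hat V(\tau_H,\cdot)=R(\tau_H)/H$ and compute backward
$$\hat Q(\tau_h)=\hat P_{x_h}\hat V(\tau_h,\cdot),$$
$$\hat V(\tau_{h-1},s)=\max_{p\in\Delta(\mathcal A)}\Bigl\{\sum_ap(a)\,\hat Q\bigl(\tau_{h-1},(h,s,a)\bigr)-\beta\,\mathrm{KL}\bigl(p\,\|\,\pi_0(\cdot\mid\tau_{h-1},s)\bigr)\Bigr\}.\tag{3}$$
The KL term is omitted when $\beta=0$. The policy $\hat\pi$ plays a maximizer. All these values lie in $[0,1]$.

In the next two theorems, $(\psi,N)$ is fixed and satisfies (2). The $\hat P_x$, $x\in\psi$, are independent empirical distributions of $N(x)$ i.i.d. draws from $P_x$.

**Theorem 5.1 (Memory guarantee).** *Take $\beta=0$ and $z=\min\{3S\ell,\ m+\ln M+\ell\}$. With probability at least $1-\delta/10$, for all tasks and all $\pi$,*
$$V^\pi-V^{\hat\pi}\le18H\sqrt{\rho z}.$$

**Theorem 5.2 (KL guarantee).** *Fix $\beta>0$ and $M<\infty$. With probability at least $1-\delta/10$, for all tasks and all $\pi$,*
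$$V^\pi-V^{\hat\pi}\le H\Bigl[2\beta\bigl(\mathrm{KL}(\pi)+\ln M+\ell\bigr)+\frac{\rho}{4\beta}+2\rho\Bigr].$$

Theorem 5.1 combines a union bound over residuals with a total-variance argument in the style of Azar et al. (2013). For Theorem 5.2, we control the model error along trajectories of $\pi_0$ and then change measure, as in Russo and Zou (2016). The price of changing measure to $\hat\pi$ is exactly cancelled by the regularizer in (3). Appendix B proves both theorems and Proposition 3.1.

## 6. Lower bound for a single known reward

We use the nearly uniform transitions of Jin et al. (2020), together with a waiting state and a tree as in Domingues et al. (2021) and Ridel and Cohen (2026). These provide $\Omega(SAH)$ *tests*, of which each episode visits one. Test $x$ has a hidden vector $\theta_x\in[-1,1]^d$.

In the reward-free lower bounds, an adversary supplies a reward vector after exploration. Here the agent writes a vector $\nu\in\{\pm1\}^d$ with its first $d$ actions. Its payment increases with $\langle\nu,\theta_x\rangle$, provided that $\nu$ belongs to a known code $\mathcal C$.

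At one test, $\theta_x$ is a codeword. At all the others it is far from the code. For a random code, a soft-covering argument (Wyner, 1975) shows that distinguishing these cases takes $\Omega(dH^2/\epsilon^2)$ samples. The learner must pay this amount at a constant fraction of the tests.

For part (b), every $\nu$ is allowed, and the special test is the one with a larger $\|\theta_x\|_1$. Appendix C gives the details.

## 7. Conclusion

In the minimax sense, exploration can be separated from the task at only logarithmic cost, even for arbitrary history-dependent rewards. The factor-$S$ advantage of one task over all tasks is less general. It shrinks as the policy gains the ability to write information into the reward's memory, and it disappears at about $S$ nats.

We have not determined the exact logarithmic factors, the rate for time-homogeneous dynamics, or the rate for KL budgets below order $\ln(SAH)$.

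## A. Omitted details for Section 4

### A.1 The good event

For each triple $x$ and each stream of episodes (training, holdout and replay), draw an independent infinite *tape* of i.i.d. samples from $P_x$. The $j$-th visit to $x$ in a stream returns the $j$-th entry of the corresponding tape. This reproduces the law of the interaction. After an abort, let the streams continue with a fixed policy.

The *ideal run* executes Algorithm 2 but reads holdout samples directly from their tapes. It plays no holdout episodes and never aborts. The real run agrees with it until an abort occurs.

Let $c_t(x)$ be the multiplier at the end of round $t$. For the policies of the real run, put $\bar n_t(x)=\sum_{j<t}\mu^{\pi_j}(x)$. The good event consists of three conditions.

- **(E1)** For every stream, triple $x$ and $t\le T$, the number of visits to $x$ in the first $t-1$ episodes lies in $[\bar n_t(x)/2-\ell,\ 2\bar n_t(x)+\ell]$.
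- **(E2)** Put $u=3\ell^2$. Whenever the ideal run performs test (1), with $N=N_t(x)$,
$$|(P^{\rm ho}_{t,x}-P_x)Z|\le\frac{P_xZ^2}{64}+\frac{64u}N,\qquad |(P^{\rm ho}_{t,x}-P_x)Z^2|\le\frac{P_xZ^2}2+\frac{2u}N.$$
- **(E3)** In the ideal run, $\sum_xI_x\le384X\ell^2$, where for $x$ at step $h$,
$$I_x=\max_{t\le T}N_t(x)\Bigl[\,|(P^{\rm tr}_{t,x}-P_x)W_{t,h+1}|-\tfrac1{64}\operatorname{Var}_{P_x}(W_{t,h+1})\Bigr]_+ .$$
Rounds with $N_t(x)=0$ contribute zero.

**Lemma A.1.** *The good event has probability at least $1-3\delta/5$.*

*Proof.* By Lemma D.1(b), (E1) fails with probability at most $6XTe^{-\ell}$.

Each sequence $(N_t(x))_t$ or $(c_t(x))_t$ is nondecreasing and takes values in a fixed set of size at most $1+\log_2T$. For $c$, this holds because (1) passes whenever $c(x)\ge N_t(x)$. Such a sequence is determined by its crossing times, so it has at most $(T+1)^{\log_2T}\le e^{2\ell^2}$ possibilities.

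For (E2), fix $x$ and a candidate sequence $\mathbf c$. Modify the ideal run by setting $c_t(x)=\mathbf c_t$ without performing the test at $x$. The modified run never reads the holdout tape of $x$. Hence its pairs $(N_t(x),Z)$ are independent of that tape.

Apply Lemma D.1(a) to $Z$ with $\lambda=1/64$, and to $Z^2$ with $\lambda=1/2$, using $Z^4\le Z^2$. In each round, both inequalities hold except with probability $4e^{-u}$. The ideal run equals the modified run for its own sequence $\mathbf c$. A union bound over $x$, $t$ and $\mathbf c$ therefore bounds the failure probability by
$$4XTe^{2\ell^2-u}\le4XTe^{-\ell}.$$

For (E3), fix a candidate schedule $\Gamma=(N_t(x),c_t(x))_{t,x}$. There are at most $e^{4X\ell^2}$ schedules. Define $W^\Gamma$ and $I_x^\Gamma$ by using this schedule in the backward recursion. Then $W^\Gamma_{t,h+1}$ depends only on training tapes at steps after $h$.

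Conditionally on those tapes, Lemma D.1(a), applied to the centered vectors with $\lambda=1/64$ and summed over rounds and signs, gives $\mathbb E\exp(I_x^\Gamma/64)\le1+2T$. Integrating out the tapes in increasing order of their steps yields
$$\mathbb E\exp\Bigl(\sum_xI_x^\Gamma/64\Bigr)\le(1+2T)^X\le e^{X\ell}.$$
By Markov's inequality and a union bound over $\Gamma$, (E3) fails with probability at most $e^{4X\ell^2+X\ell-6X\ell^2}\le e^{-\ell}$.

The total failure probability is at most $11XTe^{-\ell}<3\delta/5$. ∎

### A.2 The multipliers

**Lemma A.2.** *On the good event, the ideal run satisfies $\sum_xc_T(x)\le2000X\ell^2$. Moreover, whenever $N_t(x)>0$,*
$$|P_xZ|\le\tfrac18P_xZ^2+2c_t(x)/N_t(x).\tag{4}$$

*Proof.* Drop the indices, and note that always $c\ge130u$. If (1) passes, (E2) gives
$$|PZ|\le\Bigl(\frac3{32}+\frac1{64}\Bigr)PZ^2+\frac{c+65u}N,$$
which implies (4). If (1) fails at multiplier $c$, (E2) gives
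$$|PZ|>\Bigl(\frac1{32}-\frac1{64}\Bigr)PZ^2+\frac{c-65u}N\ge\frac{PZ^2}{64}+\frac c{2N}.$$
Since $PZ=(P-P^{\rm tr})W$ and $PZ^2\ge\operatorname{Var}_P(W)$, a failure implies $c<2I_x$. Thus $c_T(x)\le400\ell^2+4I_x$. Summing and using (E3) proves the claim. ∎

### A.3 Proof of Theorem 4.1

Assume the good event.

**Availability of samples.** If $N_t(x)>0$, then $n_t(x)\ge10\ell$. By (E1), each of the other two streams visits $x$ at least
$$\frac{n_t(x)-\ell}4-\ell\ge\frac{n_t(x)}8\ge N_t(x)$$
times in its first $t-1$ episodes. So no abort occurs, the real run equals the ideal run, and the replay supplies enough samples.

**Some round has a small value.** Let $\chi(w)=w+w^2/4$, so that $1\le\chi'\le3/2$ on $[0,1]$. If $N=N_t(x)>0$ and $c=c_t(x)$, then (4) gives
$$P_x\chi(W_{t,h+1})-\chi(w)=\chi'(w)P_xZ+\tfrac14P_xZ^2\ge-3c/N.$$
Also $\chi(Q_t(x))\le\chi(w)+9c/N$. Since $N>n_t(x)/16$, (E1) implies $1+\bar n_t(x)\le37N$. Therefore
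$$\chi(Q_t(x))\le P_x\chi(W_{t,h+1})+\frac{444\,c_T(x)}{1+\bar n_t(x)}.\tag{5}$$
If $N_t(x)=0$, then $1+\bar n_t(x)\le23\ell$ and $\chi(Q_t(x))=5/4$, so (5) still holds.

Telescope (5) along the greedy policy $\pi_t$ and sum over $t$. Using $y\le2\ln(1+y)$ on $[0,1]$ and Lemma A.2,
$$\sum_tW_{t,1}(s_1)\le444\sum_xc_T(x)\sum_t\frac{\mu^{\pi_t}(x)}{1+\bar n_t(x)}\le444\cdot2000X\ell^2\cdot2\ln(1+T).$$
It follows that $W_{t^\star,1}(s_1)\le3\rho/4$.

**A small value certifies coverage.** Work in round $t^\star$ and drop its index. Let $\phi(w)=w-w^2/4$, so that $1/2\le\phi'\le1$ on $[0,1]$. For $x=(h,s,a)\in\psi$, (4) gives
$$P_x\phi(W_{h+1})-\phi(w)=\phi'(w)P_xZ-\tfrac14P_xZ^2\le2c/N.$$
Since $Q(x)=w+6c/N<1$, we also have $\phi(W_h(s))\ge\phi(w)+3c/N$. Hence
$$\phi(W_h(s))\ge P_x\phi(W_{h+1})+1/N(x).$$
For $x\notin\psi$, we have $W_h(s)=1$ and $\phi(W_h(s))=3/4$. Telescoping up to $\sigma$ under any policy gives
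$$\tfrac34\,\mathbb P^\pi(\sigma\le H)+\mathbb E^\pi\sum_{h<\sigma}\frac1{N(x_h)}\le\phi(W_1(s_1))\le\tfrac34\rho .$$
This implies (2). ∎

## B. Omitted details for Section 5

### B.1 A stopped value decomposition

Along a trajectory of the true MDP, define $Y_h=\hat V(\tau_{h-1},s_h)$, so that $Y_{H+1}=R/H$. Define also
$$g_h=Y_h-\hat Q(\tau_h),\qquad e_h=(\hat P_{x_h}-P_{x_h})\hat V(\tau_h,\cdot),$$
$$G^\pi=\mathbb E^\pi\sum_{h\le\sigma\wedge H}g_h,\qquad \Delta^\pi=\mathbb E^\pi\sum_{h<\sigma}e_h.$$
Let $\mathrm{kl}(\pi)$ be the KL divergence between the laws of $\tau_{\sigma\wedge H}$ under $\pi$ and $\pi_0$. By the chain rule, it is the expected sum of the per-step divergences over $h\le\sigma\wedge H$. In particular, $\mathrm{kl}(\pi)\le\mathrm{KL}(\pi)$.

**Lemma B.1.** *Every policy $\pi$ satisfies $G^\pi+\Delta^\pi\le1$ and*
$$(V^\pi-V^{\hat\pi})/H\le\beta\,\mathrm{kl}(\pi)-\beta\,\mathrm{kl}(\hat\pi)+|\Delta^\pi|+|\Delta^{\hat\pi}|+2\rho,$$
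*where the divergence terms are omitted if $\beta=0$.*

*Proof.* Let $Y^\dagger=\hat Q(\tau_\sigma)$ if $\sigma\le H$, and $Y^\dagger=R/H$ otherwise. Then
$$Y_1-Y^\dagger=\sum_{h\le\sigma\wedge H}g_h+\sum_{h<\sigma}\bigl(\hat Q(\tau_h)-Y_{h+1}\bigr).$$
The event $\{h<\sigma\}$ is determined by $\tau_h$, and $\mathbb E[Y_{h+1}\mid\tau_h]=\hat Q(\tau_h)-e_h$. Hence
$$Y_1-\mathbb E^\pi Y^\dagger=G^\pi+\Delta^\pi,$$
which proves the first claim.

By (2), $|V^\pi/H-\mathbb E^\pi Y^\dagger|\le\rho$. The event $\{h\le\sigma\}$ is determined before $a_h$ is drawn, so (3) gives $G^\pi\ge-\beta\,\mathrm{kl}(\pi)$, with equality for $\hat\pi$. Subtracting the resulting bounds for $\pi$ and $\hat\pi$ proves the second claim. ∎

### B.2 Proof of Theorem 5.1

Let $\lambda=\sqrt{\rho z}$. The claim is trivial if $\lambda>1/8$, so assume otherwise. Put $v_h=\operatorname{Var}_{P_{x_h}}(\hat V(\tau_h,\cdot))$. We first show that, except with probability $2Xe^{-\ell}\le\delta/10$,
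$$|e_h|\le\lambda v_h+\frac z{\lambda N(x_h)}\tag{6}$$
for all tasks and all prefixes with $x_h\in\psi$.

Suppose that $z=m+\ln M+\ell$. The vector $\hat V(\tau_h,\cdot)$ depends only on samples from steps after $h$. Equivalent prefixes give vectors that differ by a constant, which affects neither side of (6). Apply Lemma D.1(a) to the centered vector with $u=z$. A union bound over at most $XMe^m$ combinations of triple, task and class gives (6).

Suppose instead that $z=3S\ell$. By Bernstein's inequality, except with probability $2XSe^{-2\ell}\le2Xe^{-\ell}$, all $x\in\psi$ and $s'$ satisfy
$$|\hat P_x(s')-P_x(s')|\le2\sqrt{P_x(s')\ell/N(x)}+2\ell/N(x).$$
Centering the value vector and applying Cauchy–Schwarz gives $|e_h|\le2\sqrt{S\ell v_h/N(x_h)}+2S\ell/N(x_h)$. This implies (6) by the AM–GM inequality.

Now fix any $\pi$ and let $\bar\Delta=\mathbb E^\pi\sum_{h<\sigma}|e_h|$. Since $\beta=0$, we have $g_h\ge0$. Both $Y_h$ and $\mathbb E[Y_{h+1}\mid\tau_h]=Y_h-g_h-e_h$ lie in $[0,1]$, so
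$$v_h\le\mathbb E[Y_{h+1}^2\mid\tau_h]-Y_h^2+2g_h+2|e_h|.$$
Summing, and using $G^\pi\le1+\bar\Delta$ from Lemma B.1,
$$\mathbb E^\pi\sum_{h<\sigma}v_h\le1+2G^\pi+2\bar\Delta\le3+4\bar\Delta.$$
By (2) and (6), $\bar\Delta\le\lambda(3+4\bar\Delta)+\lambda$. Hence $|\Delta^\pi|\le\bar\Delta\le8\lambda$ for every policy, including $\hat\pi$. Lemma B.1 now bounds the suboptimality by $H(16\lambda+2\rho)\le18H\lambda$. ∎

### B.3 Proof of Theorem 5.2

For a fixed task, define two functions of the stopped trajectory:
$$F_\pm=\sum_{h<\sigma}\Bigl(\pm\frac{e_h}\beta-\frac1{8\beta^2N(x_h)}\Bigr).$$
Hold the trajectory fixed. The error $e_h$ depends only on samples from steps $h,\dots,H$. Given the samples from later steps, it is an average of $N(x_h)$ independent centered variables, each with range of length at most one. Hoeffding's lemma, applied while integrating out steps $1,2,\dots$ in order, gives $\mathbb E_{\rm data}\,e^{F_\pm}\le1$.

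The trajectory law of $\pi_0$ does not depend on these samples. Thus $\mathbb E_{\rm data}\mathbb E^{\pi_0}e^{F_\pm}\le1$. By Markov's inequality, except with probability $2e^{-\ell}\le\delta/10$,
$$\mathbb E^{\pi_0}e^{F_\pm}\le Me^\ell\qquad\text{for all tasks and both signs.}$$

On this event, apply the Donsker–Varadhan inequality $\mathbb E_pF\le\mathrm{KL}(p\|p')+\ln\mathbb E_{p'}e^F$ to the stopped trajectory laws. Together with (2), it gives
$$|\Delta^\pi|\le\beta\bigl(\mathrm{kl}(\pi)+\ln M+\ell\bigr)+\frac\rho{8\beta}$$
for every policy, including policies chosen from the data.

Substitute this bound for $\pi$ and $\hat\pi$ in Lemma B.1. The quantity $\mathrm{kl}(\hat\pi)$ is finite by (3), and it cancels. ∎

### B.4 Proof of Proposition 3.1

Take $(\psi,N)$ from the ideal run, and define $\hat P_x$ from the first $N(x)$ entries of the replay tape. The replay tapes are independent of the ideal run. Theorems 5.1 and 5.2 therefore apply conditionally on any ideal run that satisfies (2). On the good event, (2) holds and these are the estimates that Algorithm 1 computes. The total failure probability is below $\delta$.

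Choose the planner according to the term that attains $D$.

- If it is $S$ or the term with $m$, use $\beta=0$. Then $z\le3D\ell$.
- If it is the term with $B$, put $b=B+\ln M+\ell\le D\ell$ and $\beta=\sqrt{\rho/(8b)}$. Theorem 5.2 gives error at most $H(\sqrt{2\rho b}+2\rho)$.
- If it is the term with $H\ln A$, do the same with the uniform reference policy and $B=H\ln A$. This covers every comparator.

When $\rho\le1$, the error in each case is $O\bigl(H\sqrt{XD\ell^4/T}\bigr)$. Take $T=\lceil CXDH^2\ell_0^4/\epsilon^2\rceil$. Since $D\le S$, we have $\ell=O(\ell_0+\ln C)$. For a sufficiently large universal $C$, both $\rho\le1$ and error at most $\epsilon$ follow. ∎

## C. Proof of the lower bound

### C.1 Construction

Fix $d\le\min\{S,H\}/8$ and $\kappa\in(0,1]$. Let $J$ be the largest power of two not exceeding $S/4$. The states are:

- a waiting state $o$, which is also the initial state;
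- a complete binary tree with $J$ leaves;
- *markers* $(i,b)$ and *carriers* $[i,b]$, for $i\in[d]$ and $b\in\{\pm1\}$.

This uses $2J+4d\le S$ states, and any others are unreachable. Action 1 has sign $+1$ and all other actions have sign $-1$. An episode has four stages.

1. **Commit.** At step $i\le d$, an action of sign $\nu_i$ leads to marker $(i,\nu_i)$. At step $d+1$, every action leads to $o$.
2. **Navigate.** The agent leaves $o$ at one of the next $\lceil H/8\rceil$ steps, and is forced to leave at the last of them. It then descends the tree. The signs of its actions determine the exit time and the leaf.
3. **Test.** A reachable triple $x=(h,\text{leaf},a)$ is a *test*. It leads to carrier $[i,b]$ with probability $(1+\kappa b\theta_{x,i})/(2d)$.
4. **Finish.** The agent stays in the carrier through step $H-1$, and then $s_H=(i,b)$.

The carrier is reached by step $d+3+\lceil H/8\rceil+\log_2J\le H/2$. The number of tests satisfies $SAH/64\le n_{\rm test}\le SAH$. Only the vectors $\theta_x\in[-1,1]^d$ are unknown.

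For a nonempty $\mathcal C\subseteq\{\pm1\}^d$, we use rewards that equal
$$H'\cdot\mathbb I\{\nu\in\mathcal C,\ b=\nu_i\}\tag{7}$$
on every reachable trajectory.

For part (a), a machine stores $\nu$. At each step $\lceil H/2\rceil,\dots,H-1$, it pays one unit if $\nu\in\mathcal C$ and the current state has the form $[i,\nu_i]$. It has $2^d$ states, and $H'=\lfloor H/2\rfloor$.

The reward in part (b) satisfies (7) with $\mathcal C=\{\pm1\}^d$ and $H'=H$. Indeed, the final marker was visited earlier exactly when $b=\nu_i$.

Define $f(\theta)=\max_{\nu\in\mathcal C}\langle\nu,\theta\rangle/d$. The best value attainable through test $x$ is $\frac{H'}2(1+\kappa f(\theta_x))$.

Let $\pi_0$ choose $\nu\in\{\pm1\}^d$ and a test uniformly, using one fixed action sequence for each pair. Following one such sequence has divergence $d\ln2+\ln n_{\rm test}\le d+\ln(SAH)$. Thus the budget in part (a) always includes an optimal policy.

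### C.2 From one test to many

**Lemma C.1.** *Let $\Pi_0,\Pi_1$ be distributions on $[-1,1]^d$, and let $n\ge1$ and $\gamma>0$. Suppose that:*

1. *for some $\alpha$, we have $f\le\alpha$ almost surely under $\Pi_0$ and $f\ge\alpha+\gamma$ almost surely under $\Pi_1$;*
2. *the laws of $n$ outcomes of one test, with its vector drawn once from $\Pi_0$ or from $\Pi_1$, have total variation distance at most $1/4$.*

*If $\epsilon<H'\kappa\gamma/4$, an algorithm that is $\epsilon$-optimal with probability at least $1/2$ on every MDP uses more than $n\,n_{\rm test}/16$ expected episodes on some MDP.*

*Proof.* Suppose otherwise. Under $\mathbb P_0$, draw all vectors independently from $\Pi_0$. Under $\mathbb P_x$, draw $\theta_x$ from $\Pi_1$ instead.

Let $E_x$ be the event that the algorithm stops after at most $n$ visits to $x$ and outputs a policy that reaches $x$ with probability at most $1/2$. A policy's probability of reaching a test does not depend on the hidden vectors.

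Each episode visits one test, and a policy reaches at most one test with probability above $1/2$. Hence
$$\sum_x\mathbb P_0(E_x^c)\le n_{\rm test}/16+1\le n_{\rm test}/8.$$
So $\mathbb P_0(E_x)\ge7/8$ for some $x$.

The event $E_x$ is determined by the algorithm's randomness, the outcome sequences of the other tests, and the first $n$ outcomes of $x$. These three objects are independent, and only the last changes its law under $\mathbb P_x$. Condition 2 gives $\mathbb P_x(E_x)\ge5/8$.

On $E_x$, the output visits another test with probability at least $1/2$. By condition 1, under $\mathbb P_x$ it loses at least $\frac12\cdot\frac{H'\kappa\gamma}2>\epsilon$. The algorithm therefore fails with probability at least $5/8$ on some MDP, a contradiction. ∎

### C.3 Proof of Proposition 3.2(a)

Set $\kappa=25\epsilon/H$ and $n=\lfloor d/(32\kappa^2)\rfloor\ge d/(64\kappa^2)$. Let $p_\theta$ be the law of $n$ outcomes of a test with vector $\theta$. Let $\bar p$ be its average over uniform $\theta\in\{\pm1\}^d$. The law $p_0$ is uniform, and every sign vector satisfies
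$$\sum_yp_\theta(y)^2/p_0(y)=(1+\kappa^2)^n\le e^{d/32}.$$

Draw $L=\lceil e^{d/16}\rceil$ independent uniform sign vectors $\theta^1,\dots,\theta^L$. By Cauchy–Schwarz and independence,
$$\mathbb E\Bigl\|\frac1L\sum_jp_{\theta^j}-\bar p\Bigr\|_1\le\Bigl(\frac1L\sum_y\frac{\operatorname{Var}_\theta(p_\theta(y))}{p_0(y)}\Bigr)^{1/2}\le e^{-d/64}.$$
Fix a list for which the norm is at most $e^{-d/64}$. Let $\mathcal C$ be its set of entries and let $\Pi_1$ be uniform on the list. Then $f=1$ under $\Pi_1$.

For a uniform sign vector, Hoeffding's inequality gives
$$\mathbb P(f>1/2)\le Le^{-d/8}\le2e^{-d/16}.$$
Let $\Pi_0$ be the uniform distribution on sign vectors conditioned on $f\le1/2$. Condition 1 holds with $\gamma=1/2$. The total variation distance in condition 2 is at most $\frac12e^{-d/64}+2e^{-d/16}<1/4$, because $d\ge64$.

Finally, $H'\kappa\gamma/4\ge H\kappa/24>\epsilon$. Lemma C.1 gives the bound $n\,n_{\rm test}/16=\Omega(SAH^3d/\epsilon^2)$. ∎

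### C.4 Proof of Proposition 3.2(b)

Take $d=\lfloor\min\{S,H\}/8\rfloor$. Here $f(\theta)=\|\theta\|_1/d$. Let $k$ be the smallest even integer with $k\ge\log_2(8d)$, and take $\zeta_0,\zeta_1,c_*$ from Lemma D.2. Set
$$\kappa=\frac{9k\epsilon}{c_*H},\qquad n=\Bigl\lfloor\frac{dk}{4e\kappa^2}\Bigr\rfloor .$$
For sufficiently large $C$, the hypotheses ensure $\kappa\le1$ and $n\ge1$.

Let $\Pi_j$ be $\zeta_j^{\otimes d}$ conditioned on $f$ lying within $c_*/(4k)$ of its mean. Condition 1 holds with $\gamma=c_*/(2k)$. By Hoeffding's inequality, each conditioning removes probability at most $2\exp(-dc_*^2/(8k^2))$. This is at most $1/16$ when $C$ is large.

It remains to compare the two unconditioned priors. The indices $i$ of the $n$ outcomes are uniform and independent of $\theta$. Condition on them, and let $n_i$ count the occurrences of $i$. The signs observed at different indices are then independent.

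Given $\theta_i=t$, the $n_i$ signs at index $i$ have density
$$\prod_{j=1}^{n_i}(1+\kappa tb_j)=\sum_{U\subseteq[n_i]}(\kappa t)^{|U|}\prod_{j\in U}b_j$$
with respect to the uniform law. After averaging over $\zeta_0$ or $\zeta_1$, the terms with $|U|\le k$ agree. Every other coefficient differs by at most $2\kappa^{|U|}$. By Cauchy–Schwarz and Parseval's identity, the total variation distance at index $i$ is at most
$$\Bigl(\sum_{j>k}\binom{n_i}j\kappa^{2j}\Bigr)^{1/2}.$$

For $j>k$,
$$\mathbb E\binom{n_i}j\kappa^{2j}=\binom nj\frac{\kappa^{2j}}{d^j}\le\Bigl(\frac{en\kappa^2}{dj}\Bigr)^j\le4^{-j}.$$
Summing over the indices and applying Jensen's inequality bounds the total variation distance by $d\,2^{-k}\le1/8$. Adding the two conditioning errors establishes condition 2.

Since $H\kappa\gamma/4=9\epsilon/8>\epsilon$, Lemma C.1 applies. It gives $\Omega(SAH^3d/(k\epsilon^2))$ episodes, as claimed. ∎

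## D. Additional lemmas

**Lemma D.1.**

*(a) Let $P'$ be the empirical distribution of $N$ i.i.d. draws from $P$. For a fixed function $Z$ with values in $[-1,1]$ and any $\lambda\in(0,1]$,*
$$\mathbb E\exp\bigl(\lambda N[\pm(P'-P)Z-\lambda PZ^2]\bigr)\le1.$$
*Consequently, $|(P'-P)Z|\le\lambda PZ^2+u/(\lambda N)$ with probability at least $1-2e^{-u}$.*

*(b) Let $n$ be a sum of a fixed number of adapted indicators, and let $\bar n$ be the sum of their conditional means. With probability at least $1-2e^{-\ell}$, we have $\bar n/2-\ell\le n\le2\bar n+\ell$.*

*Proof.* For (a), the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $Pe^{\pm\lambda Z}\le\exp(\pm\lambda PZ+\lambda^2PZ^2)$. Multiply over the draws and apply Markov's inequality.

For (b), an indicator $\xi$ with mean $p$ satisfies $\mathbb Ee^\xi\le e^{2p}$ and $\mathbb Ee^{-\xi}\le e^{-p/2}$. Iterated conditioning gives $\mathbb Ee^{n-2\bar n}\le1$ and $\mathbb Ee^{\bar n/2-n}\le1$. Apply Markov's inequality again. ∎

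**Lemma D.2** (Cai and Low, 2011, Lemma 1, combined with Bernstein's theorem on polynomial approximation of $|t|$). *There is a universal $c_*>0$ such that, for every even $k\ge2$, there are probability measures $\zeta_0,\zeta_1$ on $[-1,1]$ with equal moments up to order $k$ and*
$$\int|t|\,d\zeta_1-\int|t|\,d\zeta_0\ge c_*/k.$$
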